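# What Do Failed Episodes Teach? Curricula, Confirmation, and Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

A team trained from terminal rewards receives two kinds of evidence: a success confirms its choices, and a failure excludes a combination of choices. We ask what the second kind is worth in sequential protocols with a shared preferred convention on $d$ nodes. When wrong assignments are fatal and paths are visible, it is worth at most a polylogarithmic factor, on every curriculum. A learner that keeps its rewarded choices and guesses the rest needs $N\operatorname{polylog}(dN)$ episodes to learn every assignment that any learner can learn in $N$. The competitor may know the curriculum and all future paths, and the bound does not depend on the horizon. The same learner is therefore nearly optimal for cooperation and competence, for all targets at once. A logarithmic slowdown is necessary for it. The proof adapts the approximation method for monotone circuits. When hazards are random and unreported, ignoring failures can square the training cost, and this is the worst case up to logarithms and a polynomial in $d$. When failures are located, the correction learner is exactly optimal.

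## 1 Introduction

A team that completes a task can remember what it did. A team that fails knows only that some choice was wrong. Using that fact means storing exclusions and combining them across overlapping tasks. It is natural to ask whether the effort can substantially shorten training.

Consider $d$ nodes, two assignments at each, and a target that visits only node $d$. Wrong assignments are fatal in training. One curriculum visits the prefix $1,\ldots,i$ for uniform $i$. Another visits all nodes with probability $1/d$ and otherwise presents a neutral task. Anonymous (2027) scores curricula by a compatibility margin, a singleton exposure, and a probe signal. None separates these two: both have margin $1/d$, and at the target node both have exposure $1/d$ and signal $2^{1-d}/d$. Yet keeping rewarded choices and guessing the rest solves the first in at most $2d^2$ expected episodes, while every learner needs $\Omega(d2^d)$ on the second.

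We call this rule the *keeper*. There are three reasons to expect a better one. Failures can determine an assignment without any success. Old failures can become informative when other nodes are learned. Finally, a learner that knows the curriculum can correlate its guesses, or aim for one lucky success that unlocks many others. These advantages might compound along a chain of prerequisites. We prove that they do not.

**Results and scope.** Theorem 3 compares the keeper with every learner on every schedule of sources fixed in advance. At constant confidence the slowdown is $O(\log^4(dN)\log\log(dN))$. The best possible training time is thus described, to that accuracy, by a Markov chain that a teacher can simulate. The theorem requires a success to identify the nodes that were checked, which is automatic for visible paths with fatal hazards. Two shorter results treat the other feedback interfaces. Throughout, sources share a preferred convention, matched actions do not steer paths, and learners have no prior information about that convention.

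## 2 Related work

Anonymous (2027) introduces the protocol and separates delayed verification from failure locations on one deterministic path. On general paths, that paper gives sufficient budgets for two particular learners. We compare against all learners on each curriculum. As in Other-Play and label-free coordination, we exclude agreement through arbitrary action names (Hu et al., 2020; Treutlein et al., 2021).

The closest analysis of overlapping all-or-nothing tasks is by Chen et al. (2026). They find the optimal time exponent of population policy-gradient flow for a fixed task family. Their general bounds differ by a factor linear in the number of stages and exponential in task size, and their lower bound concerns that flow. Our comparison is information-theoretic and uniform over task families. They allow chance successes and adaptive schedules, which Theorem 3 does not. General theories of interactive learning pay an estimation cost, such as the logarithm of the number of models, in their upper bounds or burn-in terms (Foster et al., 2023; Wagenmaker & Foster, 2023). Here that logarithm is linear in $d$ even for a known curriculum.

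Training on successes is an established method (Zelikman et al., 2022). Recent work studies its policy improvement and convergence (Russo, 2026; Brun & Sun, 2026), and the benefits of adding failures (Zhu et al., 2025; Sarangi & Sinha, 2026). Our contribution is a bound on what any use of failures could gain in the present model.

The proof borrows the approximation method of Razborov (1985), with the probabilistic closure of Rossman (2014). Harnik & Raz (2000) and Cavalar et al. (2020) apply this method to inputs with limited independence. We also use the spread lemma (Alweiss et al., 2021; Frankston et al., 2021) and a reconstruction argument in the style of Gennaro & Trevisan (2000). The additional difficulty here is that the probability of a success depends on which earlier successes occurred.

## 3 What the learner must match

Each node in $[d]$ has $a\ge2$ assignments; the original protocol has $a=2$. The preferred convention $\theta$ is uniform in $\mathbb Z_a^d$. A source draws a path, and each visit has a hazard coin that makes a wrong assignment fail. Draw these coins in advance, and let the *checked set* $Q$ contain the nodes at which some coin fires. Executing convention $b_s$ in episode $s$ then earns

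$$R_s=\mathbf 1\{b_s=\theta\text{ on }Q_s\}.\tag{1}$$

A *schedule* is a sequence of laws $P_1,\ldots,P_N$. The sets $Q_s\sim P_s$ are independent of each other and of $\theta$. A stationary curriculum has all laws equal. We impose no structure on them.

**What each learner observes.** A *competitor* is any randomized adaptive learner that runs for $N$ episodes and outputs a convention $\hat b$. It knows the schedule, sees all of $Q_1,\ldots,Q_N$ in advance, and observes every reward. A node is *confirmed* once it belongs to the checked set of a successful episode.

**Definition 1 (Keeper).** The keeper plays the known assignment at every confirmed node and a fresh uniform assignment at every other node. It is told $Q_s$ after a success and does nothing after a failure.

With fatal hazards, $Q_s$ is the set of visited nodes, so delayed verification with a public node sequence suffices. With other hazards, reporting $Q_s$ is additional feedback. The keeper's confirmed set follows the chain

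$$K\longmapsto K\cup Q\quad\text{with probability }a^{-|Q\setminus K|},\qquad Q\sim P_s.\tag{2}$$

**Confirmation cannot be scheduled.** For a competitor, let $\sigma(v)$ be the episode in which $v$ is first confirmed. If $v$ is never confirmed, put $\sigma(v)=N+1$ when $\hat b_v=\theta_v$, and $\sigma(v)=\infty$ otherwise.

**Lemma 2 (Confirmation times).** Condition on all checked sets and on the competitor's private randomness. For every $W\subseteq[d]$ and all times $t_v\in[N+1]$,

$$\mathbb P\{\sigma(v)=t_v\text{ for all }v\in W\}\le a^{-|W|}.$$

Appendix A.1 gives the short proof. For a stationary curriculum, define

$$G(U)=\mathbb E\big[a^{-|Q\cap U|}\mathbf 1\{Q\cap U\ne\varnothing\}\big].$$

The first success that touches $U$ newly confirms all of $Q_s\cap U$. Summing Lemma 2 over episodes gives

$$\mathbb P\{\text{some node of }U\text{ is confirmed}\}\le N\,G(U).\tag{3}$$

Taking $U=[d]$ gives the exponential bound in the introduction. The keeper leaves an unconfirmed set $U$ at rate $G(U)$, but may have to do so $d$ times. This bottleneck argument therefore loses a factor $d$. Removing that factor requires comparing entire learning histories.

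## 4 Keeping successes: a universal guarantee and its limits

### 4.1 Comparison with every learner

For $\gamma,\delta\in(0,1/2]$, write $\ell=\lceil\log_2(dN/(\gamma\delta))\rceil$.

**Theorem 3 (Failures save at most a polylogarithmic factor).** There is an integer $L=O(\gamma^{-1}\ell^4\log\ell)$, with an absolute implied constant, such that every schedule admits a set $C\subseteq[d]$ with the following properties.

1. The keeper, run for $L$ episodes on each of $P_1,\ldots,P_N$ in turn, confirms all of $C$ with probability at least $1-\delta$.
2. For every competitor, every $v\notin C$, and every $z\in\mathbb Z_a$,
$$\mathbb P\{v\text{ is confirmed}\}\le\gamma,\qquad \mathbb P\{\hat b_v-\theta_v=z\}\le 1/a+\gamma.$$

The set $C$ is the same for all competitors, so one run of the keeper matches $d$ specialists that each pursue a single node. On a stationary curriculum the keeper simply runs for $LN$ episodes, with no parameters.

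The proof records a lucky episode by its time, its checked set, and the number of assignments guessed. We build small collections of such records that *certify* a node, meaning that the keeper could learn it with their help. A competitor's successes are not independent, and a record does not say which assignments were guessed. We therefore admit only *grounded* certificates, which account for their own prerequisites. These determine the guessed nodes, so Lemma 2 applies. The spread lemma then shows that nonempty minimal certificates are rare, and that large ones almost never occur. Appendix A gives the full proof.

In the prefix example, (3) gives only a linear lower bound, because $G(U)\ge1/(2d)$ for all nonempty $U$. The keeper's prefix grows by at most $2/d$ per episode in expectation. Theorem 3 therefore shows that every learner needs $d^2/\operatorname{polylog}(d)$ episodes.

### 4.2 Cooperation; a necessary logarithm

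Train two teams independently, shifting each team's action names by a private uniform element of $\mathbb Z_a$ at every node. Each then faces an independent uniform $\theta$. They agree at $v$ exactly when their errors $\hat b_v-\theta_v$ are equal. *Cross-play loss* is the probability $h_q(D)$ that a target path meets their disagreement set $D$. *Competence loss* is the probability $F_\nu(E)$ that a checked set from an evaluation law $\nu$ meets a team's error set $E$.

**Corollary 4 (All targets at once).** Take $\gamma=1/6$. With probability at least $1-2\delta$, two independent keepers run as in Theorem 3 satisfy the following for all $q$ and $\nu$. If some pair of competitors has expected cross-play loss at most $\varepsilon$ and expected competence losses at most $\beta$, then the keepers have cross-play loss at most $3\varepsilon$ and competence losses at most $3\beta$.

**Proposition 5 (Logarithmic slowdown).** For $a=2$ and $\gamma=\delta=1/4$, there are stationary curricula with $N\le2d^2$ on which the conclusion of Theorem 3 requires $L=\Omega(\log d)$.

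The example consists of disjoint paths. Exhaustive search finishes each after a fixed number of visits, whereas the keeper pays a coupon-collector factor. Appendix B proves both statements.

## 5 Which outcomes matter under other feedback?

Let $a=2$ and allow arbitrary hazards. Both results in this section are elementary and are proved in Appendix B.

**Unreported checks.** If checked sets are hidden, a success may mean only that a mistake went unpunished. Call a learner *success-only* if it is shown just its successful conventions, without the number of intervening failures. A *commitment* fixes an output bit irrevocably.

**Proposition 6 (A quadratic price).** One success-only learner has the following guarantee. Every stationary curriculum admits a set $C$ satisfying part 2 of Theorem 3 such that, with probability at least $1-\delta$, the learner commits correctly on $C$ within $O(d^3N^2\ell/\gamma^2)$ episodes.

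The square is necessary. On one node with hazard $\Delta\le1/2$, a learner that sees failures can commit correctly with probability $3/4$ within $\lceil2/\Delta\rceil$ episodes. A success-only learner that does so for both values of $\theta$ needs at least $1/(4\Delta^2)$.

**Located failures.** Now let the first failed node be reported, to competitors as well. The correction learner of Anonymous (2027) flips that node and ignores successes.

**Proposition 7 (Exact optimality of correction).** For every schedule and every $S\subseteq[d]$, the correction learner maximizes the probability of being correct on $S$. Two independent correction learners maximize the probability of agreeing on $S$. They therefore minimize expected competence and cross-play losses for all $\nu$ and $q$.

## 6 Conclusion

When a success identifies what was checked, no learner improves on keeping successes by more than a polylogarithmic factor. Chain (2) therefore measures the difficulty of the curriculum itself. Hiding the checks can make failures quadratically valuable, and locating failures makes them sufficient.

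We do not determine the exact slowdown between $\log d$ and $\operatorname{polylog}(dN)$. In particular, our bound improves on the factor $d$ only when $\log N$ is below roughly $d^{1/4}$. Informative priors, adaptive teachers, and conflicting sources are outside these results.

## A Complete proof of the comparison theorem

### A.1 Reconstruction and spread

*Proof of Lemma 2.* Write $b_{N+1}=\hat b$. Suppose $\theta$ and $\theta'$ agree outside $W$ and both produce the prescribed times. We show by induction that they produce the same rewards.

If the rewards agree before episode $s$, then the guesses $b_1,\ldots,b_s$ agree. Suppose episode $s$ succeeds under $\theta$. Each $v\in Q_s\cap W$ has $t_v\le s$, so $\theta_v=b_{t_v,v}=\theta'_v$. The episode therefore succeeds under $\theta'$ too, and the converse is symmetric.

Thus all guesses agree, including the output, and $\theta_v=b_{t_v,v}=\theta'_v$ on all of $W$. For each assignment outside $W$, at most one assignment on $W$ produces the event. □

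We use the spread lemma as stated by Mossel et al. (2022, Theorem 1.2). There is an absolute constant $C_0\ge1$ with the following property. Let $M$ be a random subset of a finite set, of size at most $k$, where $k\ge2$. Suppose $\mathbb P(S\subseteq M)\le\eta^{|S|}$ for all $S$, and $C_0\eta\log k\le1$. Then a set that includes each element independently with probability $C_0\eta\log k$ contains a member of the support of $M$ with probability at least $0.9$.

**Lemma 8 (Weighted form).** Suppose instead that $\mathbb P(S\subseteq M)\le\prod_{e\in S}x_e$ for all $S$, where $x_e>0$. The same conclusion holds with inclusion probabilities $1-\exp(-C_0x_e\log k)$.

*Proof.* Replace $e$ by $\lceil x_e/\eta\rceil$ copies, and lift $M$ by independently choosing a uniform copy of each element. The lifted set satisfies the unweighted hypothesis for small $\eta$. Apply the spread lemma and project back. Element $e$ is included with probability $1-(1-C_0\eta\log k)^{\lceil x_e/\eta\rceil}$. Let $\eta\downarrow0$; the containment probability is continuous in these finitely many numbers. □

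### A.2 Tickets and grounded certificates

Set

$$h=2\ell+4,\qquad k=2h,\qquad \lambda=2/\gamma,\qquad u=C_0\lambda\log k,\qquad \rho=\frac1{2(k+1)(h+1)}.$$

Let $m=\lceil C_1\ell^4\rceil$ and $L=\lceil4mu\rceil$. For a sufficiently large absolute constant $C_1$,

$$d(1+muN)^ke^{-\rho m}\le\delta/2,\qquad Ne^{-L/6}\le\delta/2,\tag{4}$$

because $\rho m=\Omega(C_1\ell^2)$ while $k\log(1+muN)=O(\ell^2+\ell\log C_1)$. This $L$ has the order stated in Theorem 3.

A *ticket* is a triple $e=(s,Q,n)$ with $s\in[N]$, $P_s(Q)>0$, and $1\le n\le h$. It represents enough luck to guess $n$ assignments of $Q$ at time $s$. Define

$$p_e=P_s(Q)a^{-n},\qquad w(T)=\prod_{e\in T}p_e,$$

and note that $\sum_ep_e\le N$. Let $X_t$ contain each ticket independently with probability $1-e^{-tp_e}$. A union of $m$ independent copies of $X_u$ has the law of $X_{mu}$.

We construct increasing lists $\mathcal C_0=\varnothing,\mathcal C_1,\ldots,\mathcal C_N$ of *certificates* $(T,v)$, where $T$ is a ticket set and $v$ is a node. For a ticket set $Y$ of any size, put

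$$\operatorname{Cl}_s(Y)=\{v:(T,v)\in\mathcal C_s\text{ for some }T\subseteq Y\}.$$

A ticket $(s,Q,n)$ is *active in* $Y$ if $|Q\setminus\operatorname{Cl}_{s-1}(Y)|\le n$. A set $T$ is *grounded* if $|T|\le k$ and all its tickets are active in $T$. Once the lists through $\mathcal C_{s-1}$ are known, groundedness is defined for sets whose times are at most $s$.

To form $\mathcal C_s$, start from $\mathcal C_{s-1}$. Repeatedly append a new pair $(T,v)$, with $T$ grounded and all its times at most $s$, whenever either rule applies.

- **Success rule:** $T$ contains a ticket $(s,Q,n)$ with $v\in Q$.
- **Closure rule:** with probability greater than $\rho$, the set $T\cup X_u$ contains some $T'$ for which $(T',v)$ is already listed.

Stop when no pair can be appended. This happens because there are finitely many pairs. The construction involves no competitor, and we set

$$C=\operatorname{Cl}_N(\varnothing).$$

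The set $\operatorname{Cl}_s(Y)$ increases with $s$ and $Y$, and depends only on tickets with times at most $s$.

**Lemma 9.** (a) Let $|Y|\le k$, and let $Y^\circ$ consist of the tickets of $Y$ that are active in $Y$. Then $Y^\circ$ is grounded and $\operatorname{Cl}_s(Y^\circ)=\operatorname{Cl}_s(Y)$ for all $s$.

(b) If $T$ is grounded and $v\notin\operatorname{Cl}_s(T)$, then $\mathbb P\{v\in\operatorname{Cl}_s(T\cup X_u)\}\le\rho$.

*Proof.* Every grounded subset of $Y$ lies in $Y^\circ$, so the closures agree. Tickets active in $Y$ are then active in $Y^\circ$, which proves (a).

Part (b) is trivial for $s=0$. Otherwise, discard the tickets of $T$ with times after $s$. The remainder is grounded, and the closure rule no longer applied to it and $v$ when stage $s$ ended. □

### A.3 The keeper realizes the certificates

*Proof of Theorem 3, part 1.* Let $X=X_{mu}$. Define $K_0=\varnothing$ and

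$$K_s=K_{s-1}\cup\bigcup\{Q:(s,Q,n)\in X,\ |Q\setminus K_{s-1}|\le n\}.$$

Call a pair $(T,v)$ appended by the closure rule *false* if $T\subseteq X$ but $T\cup X$ contains no $T'$ with $(T',v)$ listed earlier. The second condition has probability at most $(1-\rho)^m$. It depends only on $X\setminus T$, so it is independent of the first. Each pair is appended at most once. By (4),

$$\mathbb P\{\text{some pair is false}\}\le de^{-\rho m}\sum_{|T|\le k}\prod_{e\in T}(mup_e)\le de^{-\rho m}(1+muN)^k\le\delta/2.$$

Suppose no pair is false. We claim that $(T,v)\in\mathcal C_s$ and $T\subseteq X$ imply $v\in K_s$, and use induction in the order of listing. For the closure rule, $X$ contains an earlier certificate for $v$. For the success rule, groundedness gives $|Q\setminus\operatorname{Cl}_{s-1}(T)|\le n$, and induction gives $\operatorname{Cl}_{s-1}(T)\subseteq K_{s-1}$. Hence $Q\subseteq K_s$. This proves the claim, and in particular $C\subseteq K_N$.

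It remains to couple $X$ with the keeper. Give each episode an independent integer $I\ge0$ with $\mathbb P(I\ge n)=a^{-n}$. Declaring success when $|Q\setminus K|\le I$ generates chain (2).

In block $s$, mark the first $\operatorname{Poisson}(L/2)$ members of an infinite sequence of independent pairs $(Q,I)$, of which the keeper uses the first $L$. The numbers of marked pairs equal to $(Q,n)$ are independent Poisson variables. For the ticket $e=(s,Q,n)$, the mean is

$$\tfrac L2P_s(Q)a^{-n}(1-1/a)\ge\tfrac L4p_e\ge mup_e.$$

We can therefore arrange that every ticket of $X$ appears as a marked pair. A Chernoff bound and (4) show that, except with probability $\delta/2$, no block marks more than $L$ pairs. In that case induction on $s$ shows that the keeper has confirmed $K_s$ after block $s$. □

### A.4 Minimal certificates have small total weight

A *goal* is a triple $g=(s,B,n)$ with $0\le s\le N$, $B\subseteq[d]$, and $0\le n\le h$. A ticket set $Y$ *meets* $g$ if $|B\setminus\operatorname{Cl}_s(Y)|\le n$. Let $\mathcal M_g$ be the family of inclusion-minimal sets that meet $g$ and have size at most $k$. Its members have times at most $s$, and they are grounded by Lemma 9(a).

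The closure rule was imposed only on grounded sets. The next lemma extends its effect to all small sets.

**Lemma 10 (Stability).** If $|Y|\le k$ and $Y$ does not meet $g$, then $Y\cup X_u$ meets $g$ with probability at most $1/2$.

*Proof.* List the goal $g$, together with the goal $(r-1,Q,n)$ for each ticket $(r,Q,n)\in Y\setminus Y^\circ$. There are at most $k+1$ listed goals, and $Y^\circ$ meets none.

For each listed goal $(s,B,n)$, choose $n+1$ nodes of $B\setminus\operatorname{Cl}_s(Y^\circ)$. For $Y^\circ\cup X_u$ to meet the goal, one of these must enter $\operatorname{Cl}_s(Y^\circ\cup X_u)$. By Lemma 9(b), the probability that $Y^\circ\cup X_u$ meets any listed goal is at most $(k+1)(h+1)\rho=1/2$.

Suppose it meets none. We show by induction on $s$ that

$$\operatorname{Cl}_s(Y\cup X_u)=\operatorname{Cl}_s(Y^\circ\cup X_u).$$

Let $(T,v)\in\mathcal C_s$ with $T\subseteq Y\cup X_u$. If $T$ contained a ticket $(r,Q,n)\in Y\setminus Y^\circ$, then $r\le s$, and groundedness of $T$ would make $Y\cup X_u$ meet $(r-1,Q,n)$. By induction $Y^\circ\cup X_u$ would meet it too, a contradiction. Hence $T\subseteq Y^\circ\cup X_u$. The closures agree, so $Y\cup X_u$ does not meet $g$. □

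**Lemma 11 (Weight bound).** For every goal $g$, $\ \sum_{M\in\mathcal M_g}\lambda^{|M|}w(M)\le1$.

*Proof.* Define

$$Z(Y)=\sum_{M\in\mathcal M_g:\,M\supseteq Y}\ \prod_{e\in M\setminus Y}\lambda p_e.$$

Suppose $Z(\varnothing)>1$, and choose $Y$ maximizing $Z$. Then $Z(Y)>1$ and $|Y|\le k$. The set $Y$ does not meet $g$, since otherwise minimality would leave only the term $M=Y$ and give $Z(Y)\le1$.

Draw $M\supseteq Y$ with probability proportional to its term in $Z(Y)$. For $S$ disjoint from $Y$,

$$\mathbb P(S\subseteq M\setminus Y)=\frac{Z(Y\cup S)}{Z(Y)}\prod_{e\in S}\lambda p_e\le\prod_{e\in S}\lambda p_e.$$

For other $S$ the probability is zero. Lemma 8 and the choice of $u$ imply that $X_u$ contains some $M\setminus Y$ with probability at least $0.9$. In that event $Y\cup X_u$ meets $g$, contradicting Lemma 10. □

### A.5 Certificates cover every competitor

Fix a competitor. Build a ticket set $J$ along its run, starting from the empty set. In episode $s$, put

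$$A_s=Q_s\setminus\operatorname{Cl}_{s-1}(J).$$

Add $(s,Q_s,|A_s|)$ to $J$ if the episode succeeds, $1\le|A_s|\le h$, and no node of $A_s$ was confirmed earlier. Whenever a ticket is added, $\sigma=s$ on $A_s$. Tickets with times $s$ or later do not affect $\operatorname{Cl}_{s-1}(J)$, so we may read $J$ as the final set throughout.

**Lemma 12 (Grounded sets determine their guesses).** If $M$ is grounded, then $\mathbb P(M\subseteq J)\le w(M)$. If also all its times are less than $s$, then for all $Q,A\subseteq[d]$,

$$\mathbb P\{M\subseteq J,\ Q_s=Q,\ \sigma=s\text{ on }A\}\le w(M)P_s(Q)a^{-|A|}.\tag{5}$$

*Proof.* Suppose $M\subseteq J$ and $(r,Q',n)\in M$. Then $Q_r=Q'$ and

$$A_r\subseteq Q'\setminus\operatorname{Cl}_{r-1}(M).$$

The left side has $n$ elements. The right side has at most $n$, because $M$ is grounded. They are therefore equal, and $A_r$ is determined by $M$.

The event $M\subseteq J$ thus prescribes, for each ticket, one checked set and the confirmation times of $n$ specified nodes. Unless the event is empty, the tickets have distinct times and these node sets are disjoint. Independence of the checked sets and Lemma 2 give the bound $w(M)$. The event in (5) prescribes one more checked set and $|A|$ more confirmation times, and the same argument applies. □

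Define two exceptional events. In both, $s\in[N]$ and $i\in[d]$.

- $\mathcal E_1$: $J$ contains some $M\in\mathcal M_g$ with $|M|>h$, where $g=(s-1,\{i\},0)$ or $g=(s-1,Q_s\cap[i],n)$ with $0\le n\le h$.
- $\mathcal E_2$: for $B=Q_s\cap[i]$, $J$ contains some $M\in\mathcal M_{(s-1,B,h)}$ such that $B\setminus\operatorname{Cl}_{s-1}(M)$ has exactly $h$ nodes, all with $\sigma=s$.

By Lemma 11, each family $\mathcal M_g$ has total weight at most $1$, and its members larger than $h$ have total weight at most $2^{-h}$. Apply Lemma 12, summing over the value of $Q_s$ when the goal depends on it. This gives

$$\mathbb P(\mathcal E_1)\le Nd(h+2)2^{-h},\qquad \mathbb P(\mathcal E_2)\le Nd\,2^{-h}.$$

Since $(h+3)2^{-h}\le2^{-\ell-1}$, we have

$$\mathbb P(\mathcal E_1\cup\mathcal E_2)\le\gamma/2.\tag{6}$$

**Lemma 13 (Coverage).** Outside $\mathcal E_1\cup\mathcal E_2$, every node confirmed by episode $s$ belongs to $\operatorname{Cl}_s(J)$.

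*Proof.* Use induction on $s$. There is nothing new to prove unless episode $s$ succeeds. By the induction hypothesis, no node of $A_s$ was confirmed earlier, so $\sigma=s$ on $A_s$.

Put $n_i=|A_s\cap[i]|$ and $g_i=(s-1,Q_s\cap[i],n_i)$. For as long as $n_i\le h$, we construct sets

$$M_i\subseteq J,\qquad M_i\in\mathcal M_{g_i},\qquad |M_i|\le h.$$

Start with $M_0=\varnothing$. If $i\notin Q_s$ or $i\in A_s$, then $M_{i-1}$ already meets $g_i$. Otherwise $i\in\operatorname{Cl}_{s-1}(J)$, so $J$ contains a member $M'$ of $\mathcal M_{(s-1,\{i\},0)}$. Outside $\mathcal E_1$ it has size at most $h$. Then $M_{i-1}\cup M'$ meets $g_i$ and has size at most $2h=k$. In either case let $M_i$ be a minimal subset that meets $g_i$. Outside $\mathcal E_1$, its size is again at most $h$.

Suppose $|A_s|\ge h$, and choose $i$ with $n_i=h$. The set $(Q_s\cap[i])\setminus\operatorname{Cl}_{s-1}(M_i)$ contains $A_s\cap[i]$ and has at most $h$ nodes. The two sets are equal, so $\mathcal E_2$ occurs, a contradiction.

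Thus $|A_s|<h$. If $A_s$ is empty, then $Q_s\subseteq\operatorname{Cl}_{s-1}(J)$. Otherwise the ticket $e=(s,Q_s,|A_s|)$ is added to $J$. It is active in $M_d$, so $M_d\cup\{e\}$ is grounded and has size at most $h+1\le k$. The success rule gives $Q_s\subseteq\operatorname{Cl}_s(J)$. □

*Proof of Theorem 3, part 2.* Let $v\notin C$ and $g=(N,\{v\},0)$. Every member of $\mathcal M_g$ is nonempty, so Lemma 11 bounds their total weight by $1/\lambda=\gamma/2$. If $v$ is confirmed outside the exceptional events, Lemma 13 shows that $J$ contains one of them. Lemma 12 and (6) give $\mathbb P\{v\text{ is confirmed}\}\le\gamma$.

By Lemma 2, the probability that $v$ is unconfirmed but output correctly is at most $1/a$. This proves the second bound for $z=0$. For general $z$, apply it to the competitor that subtracts $z$ from its output at $v$. □

## B Cooperation, sharpness, and other interfaces

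### B.1 Cooperation and competence

*Proof of Corollary 4.* Put $U=[d]\setminus C$. At each $v\in U$, a competitor's error takes any given value with probability at most $1/a+1/6\le2/3$. It is therefore wrong with probability at least $1/3$. By independence, two competitors also disagree there with probability at least $1/3$.

For any target path or evaluation set that meets $U$, apply this to one of its nodes in $U$. Averaging gives $\varepsilon\ge h_q(U)/3$ and $\beta\ge F_\nu(U)/3$. With probability at least $1-2\delta$, both keepers confirm $C$. Their error and disagreement sets then lie in $U$, and monotonicity of $h_q$ and $F_\nu$ completes the proof. □

### B.2 The logarithmic lower bound

*Proof of Proposition 5.* Take $B=2^H$ disjoint paths of $H$ nodes each, so that $d=HB$. Use fatal hazards and choose a path uniformly. In $N=2B^2$ episodes, every path appears at least $B$ times with probability at least $1-Be^{-B/4}$. Trying its assignments in order then confirms it. For large $H$, part 2 of Theorem 3 forces $C=[d]$.

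The keeper confirms a given missing path with probability $B^{-2}$ per episode. After $t=\lfloor\frac12B^2\log B\rfloor$ episodes, the expected number of missing paths is $(1+o(1))\sqrt B$. Their indicators are pairwise negatively correlated, because $(1-2B^{-2})^t\le(1-B^{-2})^{2t}$. By Chebyshev's inequality, some path is missing with probability $1-o(1)$. Hence $LN>t$, and $L=\Omega(\log d)$. □

### B.3 Unreported checks

*Proof of Proposition 6.* Call $U$ *blocked* if $G(U)\le\gamma/N$, and let $C$ contain the nodes that lie in no blocked set. Equation (3) bounds the confirmation probability of every other node by $\gamma$. The output bound follows as in Appendix A.5.

The learner applies the probe statistic of Anonymous (2027) in phases. It plays its committed bits and guesses uniformly on the uncommitted set $U$. After $n$ successes in the current phase, let $S_{j,n}$ be the sum of $2b_j-1$ over those successes. Put

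$$r_n=\sqrt{2n\log(8d^2n^2/\delta)}.$$

When $|S_{j,n}|>r_n$ for some $j\in U$, it commits that bit according to the sign and starts a new phase.

Suppose all earlier commitments are correct. Write $p=\mathbb E\,2^{-|Q\cap U|}$ and $G_j=\mathbb E[2^{-|Q\cap U|}\mathbf 1\{j\in Q\}]$. Episodes succeed independently with probability $p$, and each summand of $S_{j,n}$ has mean $(2\theta_j-1)G_j/p$. Apply Hoeffding's inequality over all $n$, all nodes, and at most $d$ phases. Except with probability $\delta/2$, every sum stays within $r_n$ of its mean, so every commitment is correct.

If $U$ is not blocked, some $j\in U$ has $p\ge G_j>\xi:=\gamma/(dN)$. The phase then ends by the time $n\xi/p>2r_n$, which takes $O(p^2\ell/\xi^2)$ successes. By a Chernoff bound these arrive within $O(\ell/\xi^2)$ episodes, except with probability $\delta/(2d)$. After at most $d$ phases, $U$ is blocked, possibly by being empty. All of $C$ is then committed, at a total cost of $O(d\ell/\xi^2)$ episodes.

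On one node, a learner can keep its guess until it fails and then flip it. After $\lceil2/\Delta\rceil$ episodes it is wrong with probability at most $e^{-2}<1/4$.

A success-only learner draws its guesses from a fixed law between successes. If that law is deterministic, the next successful guess carries no information. Otherwise its log-odds differ by $x=2\log(1/(1-\Delta))\le4\Delta$ between the two values of $\theta$. The Kullback–Leibler divergence is then at most $x^2/8\le2\Delta^2$ per success.

If the learner commits correctly within $n$ episodes with probability at least $3/4$ for both values of $\theta$, the two laws of its first $n$ successes are at total variation distance at least $1/2$, with its private randomness included. The chain rule and Pinsker's inequality give $2n\Delta^2\ge1/2$. □

### B.4 Located failures

*Proof of Proposition 7.* List the visits whose hazard coins fire, in path order. An episode *examines* the listed nodes up to and including the first wrong one, or all of them if none is wrong. Nothing observed before the first examination of $v$ depends on $\theta_v$. We may therefore draw independent fair coins $c_v$ in advance, and declare the guess at that examination correct exactly when $c_v=1$.

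Run a competitor and the correction learner with the same lists and coins. The correction learner is right on every node it has previously examined. It therefore stops only at a new node with $c_v=0$. By induction, that node is also new to the competitor, which stops there or earlier. Hence the competitor's examined set is always contained in the correction learner's.

Condition on a learner's history and on $\theta$ restricted to its examined set $K$. The remaining bits are uniform, so its output is correct on $S$ with probability at most $2^{-|S\setminus K|}$. Two independent learners with examined sets $K,K'$ agree on $S$ with probability at most $2^{-|S\setminus(K\cap K')|}$. Correction learners attain both bounds, and both bounds increase with the examined sets. Averaging over evaluation sets and target paths gives the statement about losses. □
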